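# A Short Proof of No-Regret Exploration in Goal-Oriented Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

UC-SSP (Tarbouriech et al., 2020) was the first algorithm with sublinear regret in general stochastic shortest path (SSP) problems. We give a short, self-contained proof of its $\widetilde O(DS\sqrt{ADK})$ guarantee, with the same dependency on the cost range. One potential function accounts for both phases of the algorithm and for all of its failed attempts, so the proof needs one telescoping sum and one martingale. The analysis also corrects the published statement. The published bound holds after an explicit number of episodes, but a two-state example shows that it can fail before then. We supply the missing additive term, which does not grow with $K$ apart from logarithms. With one extra stopping condition in the algorithm, the same proof gives the published bound for every $K$.

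## 1. Introduction

We study online learning in SSP problems, where an agent that does not know the dynamics must repeatedly reach a goal at low cost. Tarbouriech, Garcelon, Valko, Pirotta and Lazaric (2020) formalized this problem and proposed UC-SSP. Each episode of their algorithm starts with one attempt to reach the goal cheaply. If that attempt runs out of time, further attempts aim only at reaching the goal fast. Their main result (Thm. 2) states that, with high probability, the regret after $K$ episodes satisfies

$$
\Delta_K=\widetilde O\Big(c_{\max}DS\sqrt{\kappa ADK}+c_{\max}S^2AD^2\Big). \tag{1}
$$

Here $S$ and $A$ count states and actions, $D$ is the SSP-diameter, and $\kappa=c_{\max}/c_{\min}$ is the ratio between the extreme costs.

The original proof runs three martingale and pigeonhole arguments: for the cost of first attempts, for the number of first attempts that fail, and for the number of later attempts that fail. It also bounds the length of an attempt through the moments of phase-type distributions.

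Later work changed the algorithm, and it falls into two groups. The first analyzes an optimistic SSP policy directly. The Hoeffding-based method of Rosenberg et al. (2020), offered as a simpler alternative to UC-SSP, separates known from unknown state-action pairs and bounds the cost of every interval with high probability. Its additive term grows as $c_{\min}^{-2}$. Tarbouriech et al. (2021), Vial et al. (2022) and Min et al. (2022) telescope a Bellman inequality and bound the elapsed time by the total cost divided by $c_{\min}$. The second group reduces SSP to a finite-horizon problem with a terminal penalty (Cohen et al., 2021). Chen et al. (2022) give a very short analysis of this reduction, which takes a finite-horizon regret theorem as input. Several of these algorithms have better rates than (1), but none of the results applies to UC-SSP.

We borrow the terminal penalty of Cohen et al. (2021) and use it only in the analysis. Our potential is

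$$
\text{optimistic value}\;+\;c_{\max}D\times\text{optimistic probability of running out of time}.
$$

The original proof telescopes these two quantities separately. Once they are added, the potential left by a failed attempt pays for the optimistic value of the next attempt, and failures no longer have to be counted. We need no moment bounds, no known and unknown pairs, no fixed-point theory, and no proof that a learned policy is proper. The only results we quote are two concentration inequalities.

Our contributions are as follows. **1)** We give a short analysis of UC-SSP that establishes (1) for all $K\ge\kappa A/D$, and for all $K\geq 1$ if $\kappa\le SD$. In the remaining cases it establishes (1) with the extra term $\widetilde O(c_{\max}\kappa DSA)$ (Sect. 3). **2)** We show that this term cannot be dropped: read as a bound uniform in all its parameters, (1) is false (Sect. 4). To our knowledge this has not been reported, and the bound is still quoted in its original form (e.g., Xu et al., 2026). **3)** The same proof gives (1) without restriction if attempts are also stopped by the doubling rule of Jaksch et al. (2010).

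## 2. Stochastic Shortest Path (SSP)

An SSP has a set $\mathcal S$ of $S$ non-goal states, a goal $\bar s$, a starting state $s_0\in\mathcal S$, and a set $\mathcal A$ of $A$ actions. Playing $a$ in $s$ has a known cost $c(s,a)$. The next state is drawn from an unknown distribution $p(\cdot|s,a)$ on $\mathcal S\cup\{\bar s\}$.

For a policy $\pi:\mathcal S\to\mathcal A$, let $\tau_\pi(s)$ be the number of steps it takes from $s$ to $\bar s$, and let $V^\pi(s)\in[0,\infty]$ be the expected total cost of these steps. Set $V^\star(s):=\min_\pi V^\pi(s)$. We make the same two assumptions as Tarbouriech et al. (2020).

**Assumption 1.** All costs lie in a known interval $[c_{\min},c_{\max}]$ with $c_{\min}>0$.

**Assumption 2.** The SSP-diameter $D:=\max_{s\in\mathcal S}\min_\pi\mathbb E[\tau_\pi(s)]$ is finite.

Note that $D\ge1$. Vectors on $\mathcal S$, including the all-ones vector $\mathbf 1$, take the value $0$ at $\bar s$. Inequalities between vectors are componentwise. For a nonnegative matrix $Q$, the norm $\|Q\|_\infty$ is the largest entry of $Q\mathbf 1$. The notation $O(\cdot)$ hides only absolute constants, and $\widetilde O(\cdot)$ also hides logarithmic factors.

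**Learning problem.** At step $t=1,2,\dots$ the agent plays $a_t$ in $s_t\in\mathcal S$ and observes $s'_t$. If $s'_t=\bar s$, the episode ends and $s_{t+1}=s_0$. Otherwise $s_{t+1}=s'_t$. The regret $\Delta_K$ is the total cost of the first $K$ episodes minus $KV^\star(s_0)$. It is infinite if one of these episodes never ends.

## 3. General SSP

### 3.1. The UC-SSP Algorithm

The algorithm takes a confidence level $\delta\in(0,1)$ and divides each episode into *attempts*. The first attempt of an episode is in phase ①, and any others are in phase ②. We number the attempts $i=1,2,\dots$ across episodes and write $t_i$ for the first step of attempt $i$. Its planning cost $c_i$ and accuracy $\varepsilon_i$ are

$$
(c_i,\varepsilon_i):=\Big(c,\ \frac{c_{\min}}{2t_i}\Big)\ \text{ in phase ①},\qquad
(c_i,\varepsilon_i):=\Big(1,\ \frac1{2t_i}\Big)\ \text{ in phase ②}.
$$

**Optimistic policies.** Let $N_i(s,a)$ count the visits to $(s,a)$ before attempt $i$, and let $N_i^+:=\max\{1,N_i\}$. Define

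$$
\beta(m):=\sqrt{\frac{8S\log(2Am/\delta)}{m}}.
$$

The confidence set $B_i(s,a)$ consists of the distributions on $\mathcal S\cup\{\bar s\}$ within $\ell_1$-distance $\beta(N_i^+(s,a))$ of the empirical one. For an unvisited pair it is the whole simplex, as $\beta(1)>2$. The following standard fact is proved in App. A.

**Lemma 1.** *The event $\mathcal E:=\{p(\cdot|s,a)\in B_i(s,a)\text{ for all }i,s,a\}$ has probability at least $1-\delta/2$.*

Starting from the zero vector, the algorithm iterates the operator

$$
\mathcal L_iv(s):=\min_{a\in\mathcal A}\ \min_{q\in B_i(s,a)}\big\{c_i(s,a)+q\cdot v\big\}.
$$

It keeps the first iterate $v_i$ with $\|\mathcal L_iv_i-v_i\|_\infty\le\varepsilon_i$. Let $\pi_i(s)$ and $\widetilde p_i(\cdot|s)$ attain the minimum in $\mathcal L_iv_i(s)$, with ties broken arbitrarily. Let $Q_i$ be the substochastic matrix $(\widetilde p_i(s'|s))_{s,s'\in\mathcal S}$. By construction,

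$$
c_i(s,\pi_i(s))+(Q_iv_i)(s)=\mathcal L_iv_i(s)\le v_i(s)+\varepsilon_i. \tag{2}
$$

**The pivot horizon.** If attempt $i$ is the $m$-th attempt of its phase since the start of learning, set $\gamma_i:=1/\sqrt m$ and

$$
H_i:=\min\{h>1:\|Q_i^{h-1}\|_\infty\le\gamma_i\}.
$$

The attempt follows $\pi_i$ until it reaches $\bar s$ or has taken $H_i$ steps. It *fails* if it ends outside $\bar s$, and the next attempt then starts from the current state. (The original pseudo-code allows $H_i+1$ steps, while the original text allows $H_i$. Our arguments apply to either reading.)

**Fresh and stale steps.** The confidence sets are frozen during an attempt. We say that attempt $i$ *doubles* at the first step, if any, at which it has played some pair $(s,a)$ a total of $N_i^+(s,a)$ times. Its steps after that one are *stale*. All other steps are *fresh*.

UC-SSP itself ignores this distinction. By *UC-SSP with doubling* we mean the variant that also ends an attempt as soon as it doubles, and therefore has no stale steps.

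### 3.2. Regret Analysis of UC-SSP

**Theorem 1.** *Under Asm. 1 and 2, with probability at least $1-\delta$, UC-SSP satisfies for all $K\ge1$*

$$
\Delta_K=O\Big(\big(c_{\max}DS\sqrt{\kappa ADK}+c_{\max}S^2AD^2\big)\Lambda+c_{\max}\kappa DSA\,\Lambda^2\Big),
$$

*where $\Lambda:=\log(2\kappa DSAK/\delta)$. For UC-SSP with doubling, the bound holds without the last term.*

**Corollary 1.** *UC-SSP satisfies (1) whenever $K\ge\kappa A/D$ or $\kappa\le SD$. UC-SSP with doubling satisfies (1) for all instances and all $K\ge1$.*

*Proof.* The first condition gives $\kappa DSA\le DS\sqrt{\kappa ADK}$. The second gives $\kappa DSA\le S^2AD^2$. ∎

**Dependency on $K$.** For $K<\kappa A/D$, the first term of (1) already exceeds $c_{\max}SD^2K$, whereas $KV^\star(s_0)\le c_{\max}DK$. So Cor. 1 recovers (1) for the unmodified algorithm whenever that bound is smaller than the optimal expected cost of the $K$ episodes.

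### 3.3. Proof of Thm. 1

Dividing the costs by $c_{\max}$ rescales the iterates and the accuracy of phase ① by the same factor, and it does not affect phase ②. We may therefore assume $c_{\max}=1$. In both phases we then have

$$
c\le c_i\le1\qquad\text{and}\qquad c_i-\varepsilon_i\ge\frac1{2\kappa}.
$$

**Bounds on $v_i$ and $H_i$.** The first lemma combines the usual optimism argument with the standard amplification of Markov's inequality (used for SSP by, e.g., Rosenberg et al., 2020).

**Lemma 2.** *Under $\mathcal E$, the iteration defining $v_i$ stops, and $0\le v_i\le\mathcal L_iv_i\le D\mathbf 1$. In phase ①, also $\mathcal L_iv_i\le V^\star$. Moreover, $H_i=O(\kappa D\log(2t_i))$.*

*Proof.* Let $W^\pi$ be the value of a policy $\pi$ under the true dynamics and the cost $c_i$. If $v\le W^\pi$, then choosing $a=\pi(s)$ and $q=p(\cdot|s,a)$ shows that $\mathcal L_iv\le W^\pi$. All iterates thus lie below $\min_\pi W^\pi$, which is at most $D\mathbf 1$ and equals $V^\star$ in phase ①. The iterates increase, because $\mathcal L_i$ is monotone and $\mathcal L_i0\ge0$. Hence they converge and the iteration stops.

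By (2), $\mathbf 1\le2\kappa(v_i-Q_iv_i)$. Since $Q_i^h\mathbf 1$ is nonincreasing in $h$,

$$
n\,Q_i^n\mathbf 1\le\sum_{h<n}Q_i^h\mathbf 1\le2\kappa(v_i-Q_i^nv_i)\le2\kappa D\,\mathbf 1.
$$

Taking $n=\lceil4\kappa D\rceil$ gives $\|Q_i^n\|_\infty\le1/2$, so $\|Q_i^{nr}\|_\infty\le2^{-r}$ for all $r\geq 1$. As $\gamma_i\ge1/\sqrt{t_i}$, we get $H_i\le1+n\lceil\log_2(2t_i)\rceil$. ∎

**The potential.** When attempt $i$ has $h$ steps left, its potential is the vector

$$
f_{i,h}:=v_i+D\,Q_i^h\mathbf 1.
$$

For a fresh step $t$ of attempt $i$, let $h=H_i-(t-t_i)-1$ be the number of steps left after it. Define

$$
\xi_t:=f_{i,h}(s'_t)-p(\cdot|s_t,a_t)\cdot f_{i,h},\qquad \beta_t:=\beta\big(N_i^+(s_t,a_t)\big).
$$

Set $\xi_t=\beta_t=0$ if step $t$ is stale, is never played, or belongs to an attempt with $\|v_i\|_\infty>D$. The last case does not occur under $\mathcal E$.

These cases, like $f_{i,h}$, are determined before $s'_t$ is drawn. So $(\xi_t)$ is a martingale difference sequence with $|\xi_t|\le2D$. The Azuma–Hoeffding inequality gives $\mathbb P(\sum_{t\le T}\xi_t\ge z)\le e^{-z^2/(8D^2T)}$ for $z>0$. Outside an event of probability at most $\sum_T\delta/(4T^2)\le\delta/2$, it follows that

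$$
\sum_{t\le T}\xi_t\le4D\sqrt{T\log(2AT/\delta)}\qquad\text{for all }T\ge1. \tag{3}
$$

From now on we assume $\mathcal E$ and (3). The rest of the proof is deterministic.

**Lemma 3.** *Let $U_i$ be the number of stale steps of attempt $i$. With both sums ranging over the steps of that attempt,*

$$
\sum_tc_i(s_t,a_t)+D\,\mathbb I\{i\text{ fails}\}\le v_i(s_{t_i})+D\gamma_i+\sum_t(\xi_t+5D\beta_t)+D\,\mathbb I\{i\text{ doubles}\}+U_i.
$$

*Proof.* Consider a fresh step $t$ with $h$ steps left after it. Adding $D(Q_i^{h+1}\mathbf 1)(s_t)$ to both sides of (2) gives

$$
c_i(s_t,a_t)+\widetilde p_i(\cdot|s_t)\cdot f_{i,h}\le f_{i,h+1}(s_t)+\varepsilon_i.
$$

We have $\|\widetilde p_i(\cdot|s_t)-p(\cdot|s_t,a_t)\|_1\le2\beta_t$ and $\|f_{i,h}\|_\infty\le2D$. Also $\varepsilon_i\le\beta_t$, because $N_i^+\le t_i$. Therefore

$$
c_i(s_t,a_t)\le f_{i,h+1}(s_t)-f_{i,h}(s'_t)+\xi_t+5D\beta_t.
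$$

Summed over the fresh steps, the potentials telescope. The initial potential is $f_{i,H_i}(s_{t_i})\le v_i(s_{t_i})+D\gamma_i$, by the choice of $H_i$. The final potential is nonnegative. If the attempt fails without doubling, the final potential is $f_{i,0}$ at a non-goal state, so it is at least $D$. Finally, each stale step costs at most $1$. ∎

**Summing over attempts.** Fix $K$, and take any $I\ge1$ such that attempts $1,\dots,I$ belong to the first $K$ episodes. For these attempts, let $T$ be the number of steps, $U$ the number of stale steps, $d$ the number of attempts that double, and $C$ the total planning cost. Write

$$
L:=\log(2AT/\delta),\qquad R:=DS\sqrt{ATL}.
$$

Now sum Lem. 3 over $i\le I$. There are at most $K$ attempts in phase ①, each with $v_i(s_{t_i})\le V^\star(s_0)$. An attempt in phase ② has $v_i(s_{t_i})\le D$, and *this is cancelled by the failure term of the attempt before it*. Hence

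$$
C\le KV^\star(s_0)+D\sum_{i\le I}\gamma_i+\sum_{t\le T}\xi_t+5D\sum_{t\le T}\beta_t+Dd+U.
$$

Each of the four middle terms is $O(R)$. The last two estimates below are the counting arguments of Jaksch et al. (2010).

- Each phase contributes at most $\sum_{m\le T}m^{-1/2}\le2\sqrt T$ to $\sum_i\gamma_i$. So $D\sum_i\gamma_i\le4D\sqrt T\le5R$.
- By (3), $\sum_t\xi_t\le4R$.
- If a fresh step of attempt $i$ is the $m$-th visit overall to $(s,a)$, then $m\le2N_i^+(s,a)$, so $\beta_t\le4\sqrt{SL/m}$. Summing over $m$, and then over pairs by Cauchy–Schwarz, gives $\sum_t\beta_t\le8S\sqrt{ATL}$. So $5D\sum_t\beta_t\le40R$.
- An attempt that doubles raises some count from $N$ to at least $\max\{1,2N\}$, so $d\le SA\log_2(2T)$. Since also $d\le T$, we have $Dd\le D\sqrt{TSA\log_2(2T)}\le2R$.

Altogether,

$$
C\le KV^\star(s_0)+51R+U. \tag{4}
$$

**Bound on $T$.** By Lem. 2, $H:=\max_{i\le I}H_i=O(\kappa DL)$. Consequently,

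$$
U\le dH=O(\kappa DSAL^2). \tag{5}
$$

Phase ① takes at most $KH$ steps, and every step in phase ② adds exactly $1$ to $C$. Thus $T\le KH+C$. Insert (4), and use $V^\star(s_0)\le D$ and $51R\le T/2+O(D^2S^2AL)$. This gives

$$
T=O\big(\kappa DKL+D^2S^2AL+U\big). \tag{6}
$$

By (5) and (6), the number $y:=2AT/\delta$ satisfies $y\le Z\log^2y\le16Z\sqrt y$ for some $Z=O(\kappa D^2S^2A^2K/\delta)$. So $y\le(16Z)^2$ and $L=O(\Lambda)$.

This bound on $T$ does not depend on $I$. As in Chen et al. (2022), it follows that the first $K$ episodes contain finitely many attempts, and hence that they end. Let $I$ be the last of these attempts. Since $c\le c_i$, (4) gives $\Delta_K\le51R+U$. Substituting (6) into $R$ and using $\sqrt{D^2S^2AL\cdot U}\le D^2S^2AL+U$, we conclude that

$$
\Delta_K=O\Big(\big(DS\sqrt{\kappa ADK}+D^2S^2A\big)\Lambda+U\Big).
$$

For UC-SSP, $U$ is bounded by (5). For UC-SSP with doubling, $U=0$. ∎

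## 4. Necessity of the Additive Term

This section is not needed for Thm. 1. It explains why no proof can give (1) for the unmodified algorithm in all regimes.

The pigeonhole step of Tarbouriech et al. (2020, App. D) treats the counts as if they were updated after every step, although they are frozen during an attempt. In finite-horizon problems, frozen counts are known to add a term of order $SAH$ to such sums (e.g., Efroni et al., 2019). Here the horizon can be of order $\kappa D$, and the resulting loss does occur.

For an integer $n\ge32$, let $\eta:=1/n$. The instance $M_n$ has non-goal states $s_0$ and $x$, and the following $n^3+2$ actions.

| Action | In $s_0$ | In $x$ |
|---|---|---|
| *exit* | cost $1$, go to $\bar s$ | cost $1$, go to $\bar s$ |
| *wait* | cost $\eta$, go to $x$ | cost $\eta$, go to $\bar s$ with probability $2\eta$, else stay |
| each of $n^3$ *traps* | cost $1/16$, stay | cost $1$, go to $\bar s$ |

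Thus $S=2$, $D=c_{\max}=1$, $\kappa=n$, $V^\star(x)=1/2$ and $V^\star(s_0)=1/2+\eta$.

**Theorem 2.** *Fix $\delta\in(0,1)$ and let $K=n^3$. For all large $n$ and any tie-breaking rule, UC-SSP has regret $\Delta_K=\Omega(n^4)$ on $M_n$ with probability at least $1-\delta/2$.*

On this instance (1) would give $\widetilde O(n^{7/2})$. Thm. 1 gives $\widetilde O(n^4)$, which is tight.

The mechanism is that the pivot horizon is set by the slowest state. Once the agent has learned that waiting in $x$ is slow, its phase ① horizon is $\Omega(n)$. It then tries traps in $s_0$ and stays in each for that whole horizon. App. B gives the full proof.

## 5. Conclusion

Charging $c_{\max}D$ for running out of time lets one potential cover both phases of UC-SSP. The argument uses only two properties of the pivot horizon: the optimistic failure probabilities sum to $O(\sqrt T)$, and attempts last $\widetilde O(\kappa D)$ steps. Stale steps account for the entire difference between Thm. 1 and the published bound, and the doubling rule removes them.

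## A. Proof of Lem. 1

View the successive transitions from each pair $(s,a)$ as an i.i.d. sequence drawn in advance. Weissman et al. (2003) show that the empirical distribution of $m$ i.i.d. samples on $S+1$ points is at $\ell_1$-distance at least $b$ from the true one with probability at most $2^{S+1}e^{-mb^2/2}$. For $b=\beta(m)$, this bound equals

$$
2^{S+1}\Big(\frac{\delta}{2Am}\Big)^{4S}\le\frac{2^{1-3S}\,\delta}{Am^4}\le\frac{\delta}{4SAm^4}.
$$

The sum over all $SA$ pairs and all $m\ge1$ is less than $\delta/2$. Unvisited pairs impose no constraint. ∎

## B. Proof of Thm. 2

Assume $\mathcal E$. We may also assume that the first $K$ episodes end, since otherwise $\Delta_K=\infty$.

Value iteration never stops at the zero vector, because $\min c_i>\varepsilon_i$. Hence $v_i\ge\mathcal L_i0>0$ on $\mathcal S$. In phase ①, Lem. 2 gives $\mathcal L_iv_i\le V^\star<1$, so no action of cost $1$ is selected. Thus $\pi_i(x)$ is *wait*, and $\pi_i(s_0)$ is either *wait* or a trap.

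**Step 1: some trap always looks cheap.** In phase ②, $\mathbf 1\le v_i\le\mathcal L_iv_i\le D\mathbf 1=\mathbf 1$. By (2), this forces $Q_i=0$ and hence $H_i=2$. Such an attempt can select a trap in $s_0$ only if its confidence set contains the point mass on $\bar s$, which requires a radius of at least $2$. The trap is then played at most three times, under either reading of the horizon. Its count $N^+$ at most quadruples, so its radius remains at least $1$.

It follows that a trap not yet selected in phase ① has radius at least $1$ in $s_0$. Its confidence set therefore contains the uniform distribution on $\{s_0,\bar s\}$. Such a trap exists at the start of each of the first $n^3$ episodes. For the phase ① attempt of each of them,

$$
\mathcal L_iv_i(s_0)\le\tfrac1{16}+\tfrac12v_i(s_0)\le\tfrac1{16}+\tfrac12\mathcal L_iv_i(s_0),
\qquad\text{so}\qquad\mathcal L_iv_i(s_0)\le\tfrac18.
$$

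**Step 2: most episodes start with a trap.** Choose an integer $m=O(n^2\log(n/\delta))$ such that $\beta(m')\le\eta/2$ for all $m'\ge m$. A phase ① attempt that selects *wait* in $s_0$ plays *wait* in both states, since $H_i\ge2$. After $m$ such attempts, every distribution in these two confidence sets is within $\ell_1$-distance $\eta$ of the true one.

For any later phase ① attempt, (2) at $x$ gives

$$
\eta+(1-3\eta)v_i(x)\le v_i(x)+\eta/2,\qquad\text{so}\qquad v_i(x)\ge\tfrac16.
$$

Selecting *wait* in $s_0$ would then give $\mathcal L_iv_i(s_0)\ge\eta+(1-\eta)/6>1/8$, contradicting Step 1. Hence at least $n^3-m$ of the first $n^3$ episodes start with a trap.

**Step 3: these episodes are expensive.** Suppose that the phase ① attempt $i$ of an episode $k\ge4$ selects a trap. Comparing it with *wait* under the true dynamics gives

$$
\tfrac1{16}\le\mathcal L_iv_i(s_0)\le\eta+v_i(x),\qquad\text{so}\qquad v_i(x)\ge\tfrac1{32}.
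$$

Next, $Q_i(x,s_0)=0$. Indeed, no transition from $x$ to $s_0$ is ever observed. Any optimistic mass on $s_0$ could therefore be moved to $\bar s$ without leaving the confidence set, and this would strictly lower the objective.

Hence $v_i(x)\le\mathcal L_iv_i(x)=\eta+Q_i(x,x)v_i(x)$, which yields $Q_i(x,x)\ge1-32\eta$. By the definition of $H_i$ and Bernoulli's inequality,

$$
\tfrac12\ge\gamma_i\ge Q_i(x,x)^{H_i-1}\ge1-32\eta H_i.
$$

So $H_i\ge n/64$. The attempt stays in $s_0$ throughout and pays at least $n/1024$.

Combining Steps 2 and 3 with $V^\star(s_0)\le1$, we obtain

$$
\Delta_K\ge(n^3-m-3)\,\frac n{1024}-n^3=\Omega(n^4).\qquad∎
$$
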